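# THE PRICE OF INTERIOR STABILITY FOR CHOICE RULES WITH SIZE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

A chosen set of alternatives may be required to be small, to absorb the rejected alternatives, and to be interior stable. We ask how far the three requirements are compatible for concordance relations without thresholds or vetoes, that is, for weighted majority relations.

Call a set α-stable if no member outranks another with credibility above 1−α. For 0 < α ≤ 1/5 we determine the exact trade-off. Every instance has an α-stable set with absorption score at least (1−α)/2 − ε whose size is bounded by a function of ε alone. The constant (1−α)/2 cannot be raised, even with three criteria. This extends the existence theorem for approximately dominating sets in elections, which is the case α = 0.

For larger α we obtain bounds. Sets of bounded size guarantee a positive score if and only if α < 1/2. Every instance on n alternatives also has a fuzzy kernel of size O(log² n) with credibility at least 1/3, the best credibility that can be guaranteed at any size.

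**Key-Words:** Concordance relations, Dominating sets, Fuzzy kernels, Multiple Criteria Decision Aid, Quasi-kernels

**JEL Classification:** C44, D71

## 1 Introduction

Let $X$ be a set of $n$ alternatives evaluated on $m$ weighted criteria. An outranking method [14] summarizes the evaluations by a valued relation $R$, where $R(a,b)\in[0,1]$ measures the support for the claim that $a$ is at least as good as $b$. A nonempty set $A\subseteq X$ can then be judged by two numbers:

$$score(A)=\min_{x\in X}\max_{a\in A}R(a,x),\qquad stability(A)=\min_{a,b\in A,\ a\ne b}\bigl(1-R(a,b)\bigr).$$

Singletons have stability 1. A high score justifies each rejection, and a high stability means that no selected alternative is clearly outranked by another.

Two choice rules are built on these numbers. The fuzzy kernel rule of Kitainik [13] maximizes $r_{23}(A)=\min(score(A),stability(A))$ and does not control $|A|$. The rule of Alfandari [1] maximizes the score subject to $|A|\le p$ and drops stability. Alfandari shows that his choice is nevertheless stable in the cut at the optimal score when $R$ is min-transitive, and that this can fail under Łukasiewicz transitivity. This comparison suggests a question: *how much score must be given up to make a set of bounded size stable?*

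With vetoes, every reflexive relation can occur [5], so no score can be guaranteed at bounded size. We therefore consider plain concordance relations, for which each constraint has been studied separately.

- **Size alone.** Alon et al. [2] bounded the size of majority-dominating sets in terms of the number of voters. Charikar, Ramakrishnan and Wang [7], and independently Bourneuf, Charbit and Thomassé [4], proved that every election has a set of size $O(\varepsilon^{-2})$ with score at least $1/2-\varepsilon$. The constant $1/2$ is best possible. These results do not require stability.
- **Stability alone.** Quasi-kernels [9, 11] give stability $\alpha$ together with score $1-2\alpha$, but they may be arbitrarily large. Quasi-kernels of supermajority relations have also been used in work on metric distortion [6, 8].

One might expect the joint guarantee to be $\min(1/2,\,1-2\alpha)$, so that a little stability would cost nothing. It is smaller. Our main result (Propositions 3 and 6) is that, for $0<\alpha\le1/5$, the supremum of the scores guaranteed by stable sets of bounded size is exactly

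$$\frac{1-\alpha}{2}.$$

For example, every election has a committee, of size bounded in terms of $\varepsilon$ only, with two properties. No member is preferred to another by more than $4/5$ of the voters. For each outsider, some member is preferred to it by a fraction at least $2/5-\varepsilon$ of the voters. Neither constant can be improved while keeping the other.

Section 2 fixes the definitions and recalls the situation without a size constraint. Section 3 proves the main result. Section 4 treats fuzzy kernels and higher levels of stability. Section 5 states what remains open.

## 2 Stable sets without size constraint

**Definition 1.** Let each criterion $c$ have a performance function $g_c:X\to\mathbb R$ and a weight $w_c\ge0$, with $\sum_c w_c=1$. The *concordance relation* is

$$R(a,b)=\sum_{c\,:\,g_c(a)\ge g_c(b)}w_c .$$

Ties are allowed. This relation is reflexive and satisfies

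$$R(a,b)+R(b,a)\ge1\qquad\text{(completeness)},\tag{1}$$

$$R(a,x)\ge R(a,b)+R(b,x)-1\qquad\text{(L-transitivity)},\tag{2}$$

since both inequalities hold criterion by criterion. Unless stated otherwise, $R$ is a concordance relation. Following [1], we put $R(A,x)=\max_{a\in A}R(a,x)$.

**Definition 2.** Fix $\alpha\in(0,1/2]$. A set $A$ is *$\alpha$-stable*, or simply *stable*, if $stability(A)\ge\alpha$. Let

$$\sigma_\alpha(p)=\max\{score(A): A\text{ stable},\ 1\le|A|\le p\},\qquad G(\alpha)=\sup_{p}\ \inf_R\ \sigma_\alpha(p).$$

The infimum is over all concordance relations, with any finite numbers of alternatives and criteria.

We write $a\to b$ when $R(a,b)>1-\alpha$, and we set

$$N(A)=\{x\in X: a\to x\text{ for some }a\in A\}.$$

Thus $A\subseteq N(A)$, and $A$ is stable exactly when no arrow joins two distinct members. By a *quasi-kernel* we mean a stable set with score greater than $1-2\alpha$.

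**Definition 3.** A list $z_1,\dots,z_t$ of alternatives, with repetitions allowed, is *ordered* if $z_j\to z_i$ implies $z_i\to z_j$ whenever $i<j$. Its *scan* is the set obtained by reading the list from left to right and keeping $z_j$ unless an element already kept has an arrow to $z_j$.

The next proposition is the argument of Chvátal and Lovász [9], in a form close to [16, Lemmas 3.4 and 4.4]. It uses only reflexivity and (2).

**Proposition 1.** *Consider an ordered list, possibly empty.*

*(i) Its scan $A$ is stable, and $N(A)$ contains the list.*

*(ii) There is a quasi-kernel $K$ such that $N(K)$ contains the list.*

**Proof.** (i) If $z_i$ and $z_j$ are kept and $i<j$, then $z_i\not\to z_j$. Since the list is ordered, also $z_j\not\to z_i$. Every listed element is kept or receives an arrow from a kept one.

(ii) While some alternative receives no arrow from the list, insert it at the front. The list stays ordered, and the process ends because $X$ is finite. Let $K$ be the scan of the final list. For every $x\in X$ there are a listed $z$ and an $a\in K$ with $a\to z\to x$. By (2), $R(a,x)>1-2\alpha$. □

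The score $1-2\alpha$ is the best possible guarantee.

**Proposition 2.** *For each odd $n$ there is an instance on $n$ alternatives in which every stable set has score $1-2\alpha+2\alpha/n$. Hence $G(\alpha)\le1-2\alpha$.*

**Proof.** Take $X=\mathbb Z_n$. For each $c\in\mathbb Z_n$, a criterion of weight $2\alpha/n$ ranks the alternatives, best first, as $c,c+1,\dots,c-1$. A constant criterion has weight $1-2\alpha$. Then $R(i,i+j)=1-2\alpha j/n$ for $0\le j<n$. As $n$ is odd, any two alternatives are joined by an arrow. So the stable sets are singletons, and these have the stated score. □

We shall also use a standard observation twice.

**Remark 1.** In a nonempty finite digraph with nonnegative vertex weights $\omega$, some vertex has out-neighbours of total weight at least that of its in-neighbours. Indeed, if $\delta(v)$ is the first total minus the second, then $\sum_v\omega(v)\delta(v)=0$.

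## 3 Stable sets of bounded size

### 3.1 An upper bound with three criteria

**Proposition 3.** *Let $0<\beta<\alpha\le1/3$ and $h\ge1$. There is an instance with three criteria, no ties and $2^h-1$ alternatives in which every stable set of score greater than $(1-\beta)/2$ has at least $h$ members. Hence $G(\alpha)\le(1-\alpha)/2$.*

**Proof.** Put $\lambda=(1-\beta)/2$, so that $\beta<\lambda$. The three criteria have weights $\beta,\lambda,\lambda$.

The instance $X_1$ has one alternative. The instance $X_{h+1}$ consists of two copies $P$ and $Q$ of $X_h$ and a new alternative $v$. Each criterion ranks these three blocks as in Figure 1 and keeps its previous order inside each copy.

| Criterion | Weight | Order of blocks |
|---|---|---|
| 1 | $\beta$ | $Q\succ P\succ v$ |
| 2 | $\lambda$ | $P\succ v\succ Q$ |
| 3 | $\lambda$ | $v\succ Q\succ P$ |

| $R$ | $P$ | $v$ | $Q$ |
|---|---|---|---|
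| $P$ | | $1-\lambda$ | $\lambda$ |
| $v$ | $\lambda$ | $1$ | $1-\beta$ |
| $Q$ | $1-\lambda$ | $\beta$ | |

*Figure 1: orders of the blocks and values of $R$ between blocks.*

The claim is clear for $h=1$. Suppose it holds for $h$, and let $A\subseteq X_{h+1}$ be stable with score greater than $\lambda$.

If $A\cap Q=\emptyset$, absorbing $Q$ requires $v\in A$. Since $v$ gives only $\lambda$ on $P$, the set $A\cap P$ must have score greater than $\lambda$ within $P$. Thus $|A|\ge h+1$.

If $A\cap Q\ne\emptyset$, stability excludes $v$, because $1-\beta>1-\alpha$. Absorbing $v$ then requires a member of $P$. Since $P$ gives only $\lambda$ on $Q$, the set $A\cap Q$ must have score greater than $\lambda$ within $Q$. Again $|A|\ge h+1$.

Taking $h>p$ and letting $\beta$ tend to $\alpha$ gives the bound on $G(\alpha)$. □

**Remark 2.** The majority tournament of this example is a familiar one of large chromatic number [3]. Either constraint alone is harmless here. One alternative from each block gives a set of size three with score at least $(1+\beta)/2$. Also, all arrows between distinct alternatives have value $1-\beta$ and agree with criterion 2. Scanning $X_h$ in the order of that criterion therefore gives a stable set with score at least $1-\beta$.

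### 3.2 Sampling alternatives

A *lottery* is a probability distribution on $X$. Sampling error can be controlled independently of $n$ and $m$ by treating one criterion at a time. This idea is taken from [7].

We combine it with two standard inequalities [15, Lemmas 26.2 and 26.9]. Let $\xi_1,\dots,\xi_q$ be independent uniform signs.

- *Symmetrization.* For a finite family $\mathcal F$ of real functions on $X$ and independent draws $z_1,\dots,z_q$ from a lottery $\mu$,
$$\mathbb E\max_{F\in\mathcal F}\Bigl(\mathbb E_\mu F-\frac1q\sum_iF(z_i)\Bigr)\le\frac2q\,\mathbb E\max_{F\in\mathcal F}\sum_i\xi_iF(z_i).$$
- *Contraction.* For a finite $T\subset\mathbb R^q$ and an $\ell$-Lipschitz $f:\mathbb R\to\mathbb R$,
$$\mathbb E\max_{t\in T}\sum_i\xi_if(t_i)\le\ell\,\mathbb E\max_{t\in T}\sum_i\xi_it_i.$$

We write $y^+=\max(y,0)$.

**Proposition 4.**

*(i) For any $z_1,\dots,z_q\in X$, we have $\mathbb E\max_x\bigl(\sum_i\xi_iR(z_i,x)\bigr)^+\le\sqrt q$. The same holds with $R(x,z_i)$ in place of $R(z_i,x)$.*

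*(ii) Let $z_1,\dots,z_q$ be independent draws from $\mu$, and let $f$ be $\ell$-Lipschitz with $f(0)=0$. Then*

$$Z=\max_x\Bigl(\mathbb E_{a\sim\mu}f(R(a,x))-\frac1q\sum_if(R(z_i,x))\Bigr)^+$$

*satisfies $\mathbb EZ\le2\ell/\sqrt q$.*

*(iii) Let $s,\gamma,\eta>0$, and suppose that $\mu\{a:R(a,x)\ge s+\gamma\}\ge\eta$ for every $x$. Then $q$ independent draws from $\mu$ form a set of score less than $s$ with probability at most $2/(\gamma\eta\sqrt q)$.*

**Proof.** (i) Fix a criterion $c$ and sort the indices by decreasing $g_c(z_i)$. For every $x$, the set $\{i:g_c(z_i)\ge g_c(x)\}$ is an initial segment. The sum of its signs is thus at most the maximum of a simple random walk $S_0=0,S_1,\dots,S_q$. By the reflection principle, this maximum has expectation at most $\mathbb E|S_q|\le\sqrt q$. Averaging with the weights $w_c$ proves the first claim. For the second, sort in increasing order.

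(ii) Apply symmetrization to the functions $f(R(\cdot,x))$, $x\in X$, together with the zero function. Then apply contraction and (i).

(iii) Let $f$ be $0$ up to $s$, $1$ from $s+\gamma$ on, and linear in between. If the sample has score less than $s$, some $x$ has $f(R(z_i,x))=0$ for all $i$, so that $Z\ge\eta$. Now use (ii) with $\ell=1/\gamma$ and Markov's inequality. □

### 3.3 Lotteries on objections

A sample from a well-chosen lottery has a good score, but it need not be stable. We obtain stable samples indirectly. If every small subset of a stable set $K$ fails, there is a lottery on *objections* to $K$, that is, a random alternative that each given member of $K$ is very unlikely to absorb. When $K$ itself has a high score, these objections must be spread so thinly that two of them are almost never joined by an arrow. Moreover, this remains true when objections to different sets $K$ are mixed. We shall sample the chosen set from such a mixture.

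Fix $s>0$ and $\gamma,\theta\in(0,1)$, and put

$$q=\Bigl\lceil\frac{25}{\gamma^2\theta^2}\Bigr\rceil,\qquad\eta=\frac1{2q^2},\qquad p(\gamma,\theta)=\Bigl\lceil\frac9{\gamma^2\eta^2}\Bigr\rceil=O(\gamma^{-10}\theta^{-8}).\tag{3}$$

Note that $\eta\le\theta$ and $q\le p(\gamma,\theta)$.

**Definition 4.** A set $K$ is *broad* if it is stable and $score(K)\ge s+\gamma+\alpha$. Its size is unrestricted.

**Proposition 5.** *Suppose that $\sigma_\alpha(p(\gamma,\theta))<s$. Then there are a lottery $\nu_K$ for each broad set $K$ and a single lottery $\rho$ such that, for every broad $K$,*

$$\nu_K\{x:R(x,u)\le R(K,u)-s-\gamma\}\le\theta\quad\text{for all }u\in X,\tag{4}$$

$$\Pr_{x\sim\nu_K,\ u\sim\rho}\bigl[R(x,u)\ge s+\gamma\bigr]\le\theta,\tag{5}$$

*where $x$ and $u$ are independent in (5).*

**Proof.** We may assume that a broad set exists. Write $p=p(\gamma,\theta)$.

*Step 1: construction of $\nu_K$.* Let $K$ be broad. Suppose that a lottery $\mu$ supported on $K$ satisfies $\mu\{a:R(a,x)\ge s+\gamma\}\ge\eta$ for all $x$. By Proposition 4(iii), $p$ draws from $\mu$ have score at least $s$ with probability at least $1/3$. They form a subset of $K$, hence a stable set, contrary to the hypothesis.

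So no such $\mu$ exists, and the minimax theorem gives a lottery $\nu_K$ with

$$\nu_K\{x:R(a,x)\ge s+\gamma\}\le\eta\quad\text{for all }a\in K.\tag{6}$$

Given $u$, choose $a\in K$ with $R(a,u)=R(K,u)$. If $R(a,x)<s+\gamma$, then $R(x,a)>1-s-\gamma$ by (1), and so $R(x,u)>R(K,u)-s-\gamma$ by (2). Thus (6) implies (4).

*Step 2: objections rarely receive arrows.* Given any $y\in X$, choose $a\in K$ with $R(a,y)\ge s+\gamma+\alpha$. If $y\to x$, then $R(a,x)>s+\gamma$ by (2). Hence (6) gives

$$\nu_K\{x:y\to x\}\le\eta\quad\text{for all }y\in X.\tag{7}$$

These inequalities are linear, so they hold for every mixture of the lotteries $\nu_K$.

*Step 3: construction of $\rho$.* Consider the finite zero-sum game whose rows are the broad sets $K$, whose columns are the alternatives $u$, and whose payoff to the row player is $\nu_K\{x:R(x,u)\ge s+\gamma\}$.

Suppose that its value is at least $\theta$. Then some mixture $\nu$ of the $\nu_K$ satisfies $\nu\{x:R(x,u)\ge s+\gamma\}\ge\theta$ for all $u$. Make $q$ independent draws from $\nu$. By Proposition 4(iii), their score is below $s$ with probability at most $2/5$. By (7), they fail to be stable with probability at most $q^2\eta=1/2$. Some outcome is therefore a stable set of size at most $p$ and score at least $s$, a contradiction.

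The value is thus less than $\theta$, and an optimal strategy $\rho$ of the column player satisfies (5). □

### 3.4 The exact guarantee

Inequalities (4) and (5) pull in opposite directions. The first says that an objection to $K$ usually does well against a given member of $N(K)$. The second says that it usually does badly against a draw from $\rho$. We use Proposition 1(ii) to place prescribed draws from $\rho$ inside $N(K)$, and obtain more comparison patterns than Proposition 4(i) allows.

**Proposition 6 (main result).** *For every $\varepsilon\in(0,1)$ there is an integer $p=2^{O(\varepsilon^{-4})}$, depending only on $\varepsilon$, such that every concordance relation and every $\alpha\in(0,1/3]$ satisfy*

$$\sigma_\alpha(p)\ge\min\Bigl(\frac{1-\alpha}2,\ 1-3\alpha\Bigr)-\varepsilon .$$

*Consequently,*

$$G(\alpha)=\frac{1-\alpha}2\qquad\text{for }0<\alpha\le\frac15 .$$

**Proof.** Let $s$ be the claimed lower bound; we may assume $s>0$. Put

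$$\gamma=\frac\varepsilon2,\qquad k=\lfloor\gamma^{-2}\rfloor+1,\qquad M=2^k,\qquad\theta=\frac1{2M^{k+1}},\qquad p=p(\gamma,\theta).$$

By (3), $p=2^{O(\varepsilon^{-4})}$. Suppose that $\sigma_\alpha(p)<s$, and take the lotteries of Proposition 5.

Every quasi-kernel $K$ is broad, since $1-2\alpha\ge s+\gamma+\alpha$. Moreover $1-\alpha\ge2s+4\gamma$, so (4) gives

$$\nu_K\{x:R(x,u)\le s+3\gamma\}\le\theta\quad\text{for all }u\in N(K).\tag{8}$$

Draw $u_1,\dots,u_M$ independently from $\rho$. For each $J\subseteq\{1,\dots,M\}$ with $|J|\le k$, select a quasi-kernel $K_J$ by a fixed rule that depends only on $(u_j)_{j\in J}$. The rule is to take one with $\{u_j:j\in J\}\subseteq N(K_J)$ if there is one, and a fixed arbitrary quasi-kernel otherwise. Then draw $x_J$ from $\nu_{K_J}$, using fresh randomness.

Call a pair $(J,i)$ *bad* in either of the following cases:

- (a) $i\notin J$ and $R(x_J,u_i)\ge s+\gamma$;
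- (b) $i\in J$, $u_i\in N(K_J)$ and $R(x_J,u_i)\le s+3\gamma$.

If $i\notin J$, then $u_i$ is independent of $(K_J,x_J)$, so (a) has probability at most $\theta$ by (5). If $i\in J$, then (b) has probability at most $\theta$ by (8). Since $k\ge2$, there are at most $M^k$ sets $J$, hence at most $M^{k+1}$ pairs. By the choice of $\theta$, some outcome has no bad pair. Fix such an outcome.

Form a tournament on $\{1,\dots,M\}$ by directing an arc from $i$ to $j$ when $R(u_i,u_j)>R(u_j,u_i)$, breaking ties arbitrarily. Every tournament on at least $2^{k-1}$ vertices has a transitive subtournament on $k$ vertices [17]. Let $I$ be the vertex set of one.

Listed in the transitive order, the alternatives $u_i$, $i\in I$, form an ordered list in the sense of Definition 3. By Proposition 1(ii) and the selection rule, $\{u_j:j\in J\}\subseteq N(K_J)$ for every $J\subseteq I$. As no pair is bad, every $J\subseteq I$ satisfies

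$$R(x_J,u_i)>s+3\gamma\quad(i\in J),\qquad R(x_J,u_i)<s+\gamma\quad(i\in I\setminus J).$$

Given signs $(\xi_i)_{i\in I}$, take $J=\{i\in I:\xi_i=1\}$. This shows that

$$\max_{x\in X}\sum_{i\in I}\xi_iR(x,u_i)\ \ge\ k\gamma+(s+2\gamma)\sum_{i\in I}\xi_i .$$

Average over the signs and apply Proposition 4(i). We get $\sqrt k\ge k\gamma$, which contradicts $k>\gamma^{-2}$.

Finally, $(1-\alpha)/2\le1-3\alpha$ when $\alpha\le1/5$. Letting $\varepsilon$ tend to $0$ and using Proposition 3 gives the value of $G(\alpha)$. □

On a slightly shorter range, polynomial size is enough. The first half of the next proof is a weighted version of an argument of Spiro [16, Theorem 2.8(b)].

**Proposition 7.** *For $0<\alpha\le1/7$ and $\varepsilon\in(0,1)$, every concordance relation has a stable set of size $O(\varepsilon^{-10})$ and score at least $(1-\alpha)/2-\varepsilon$.*

**Proof.** We first show that for every lottery $\rho$ there is a stable set $K$ with

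$$score(K)>1-3\alpha\quad\text{and}\quad\rho(N(K))\ge1/3.\tag{9}$$

Let $K_0$ be a quasi-kernel. If $\rho(N(K_0))\ge1/3$, take $K=K_0$. Otherwise start from $Y=X\setminus N(K_0)$, which has mass greater than $2/3$. Using Remark 1 with weights $\rho$, pick a vertex of $Y$ whose out-neighbours in $Y$ weigh at least as much as its in-neighbours in $Y$. Delete it and all its neighbours from $Y$, and repeat until $Y$ is empty.

The picked vertices form a stable set $I$. At each step at least half of the deleted mass lies in $N(I)$, so $\rho(N(I))>1/3$. There is no arrow from $K_0$ to $I$, so $K=I\cup(K_0\setminus N(I))$ is stable. Since $K_0\subseteq N(K)$, inequality (2) gives (9).

Now put $s=(1-\alpha)/2-\varepsilon$, $\gamma=\varepsilon$ and $\theta=1/5$. Suppose that $s>0$ and $\sigma_\alpha(p(\gamma,\theta))<s$. Take $\rho$ from Proposition 5 and $K$ from (9). This set is broad, since $1-3\alpha\ge(1+\alpha)/2$ for $\alpha\le1/7$.

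For $u\in N(K)$ we have $R(K,u)-s-\gamma>s+\gamma$. By (4), the probability in (5) is therefore at least $(1-\theta)/3>\theta$, a contradiction. □

## 4 On kernels of small size

### 4.1 Replacing a large stable set by a small one

The method also gives bounds for an individual instance, in terms of any stable set that it happens to have.

**Proposition 8.** *Suppose that a concordance relation has a stable set $K$ with score at least $\tau\ge0$. Let $\varepsilon\in(0,1)$.*

*(i) Some stable set of size $O(\varepsilon^{-10})$ has score at least $\min(\tau/2,\ \tau-\alpha)-\varepsilon$.*

*(ii) Some subset of $K$ of size at most $\lceil4/\varepsilon^2\rceil$ has score at least $\tau^2/2-\varepsilon$.*

**Proof.** (i) Let $s$ be the claimed score, which we may assume positive. Take $\gamma=\varepsilon$ and $\theta=1/3$. Then $K$ is broad, and $R(K,u)-s-\gamma\ge s+\gamma$ for every $u$. If $\sigma_\alpha(p(\gamma,\theta))<s$, then (4) makes the probability in (5) at least $2/3$, a contradiction.

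(ii) For each $u$, choose $\pi(u)\in K$ with $R(\pi(u),u)\ge\tau$. Let $E_c=\{u:g_c(\pi(u))\ge g_c(u)\}$, and let $u,u'$ be independent draws from any lottery $\rho$. By symmetry, with probability at least $\rho(E_c)^2/2$ both lie in $E_c$ and $g_c(u)\ge g_c(u')$. In that event $g_c(\pi(u))\ge g_c(u')$. Hence

$$\mathbb E\,R(\pi(u),u')\ge\frac12\sum_cw_c\,\rho(E_c)^2\ge\frac12\Bigl(\sum_cw_c\,\rho(E_c)\Bigr)^2=\frac12\bigl(\mathbb E\,R(\pi(u),u)\bigr)^2\ge\frac{\tau^2}2 .$$

By the minimax theorem, some lottery $\mu$ on $K$ has $\mathbb E_{a\sim\mu}R(a,x)\ge\tau^2/2$ for all $x$. Apply Proposition 4(ii) with $f$ the identity and $q=\lceil4/\varepsilon^2\rceil$. Some sample has $Z\le\varepsilon$, and its score is at least $\tau^2/2-\varepsilon$. □

By Proposition 3 and Remark 2, the factor $1/2$ in (i) is best possible.

**Proposition 9.** *For concordance relations, the following hold.*

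*(i) For $0<\alpha\le1/2$, we have $G(\alpha)>0$ if and only if $\alpha<1/2$.*

*(ii) For $\varepsilon\in(0,1)$, every instance has a set $A$ of size $O(\varepsilon^{-10})$ with $r_{23}(A)\ge1/4-\varepsilon$.*

*(iii) Let $0<\alpha\le1/3$, and restrict the infimum in Definition 2 to instances whose cut $\to$ has a kernel, that is, a stable set $K$ with $N(K)=X$. The resulting guarantee is exactly $(1-\alpha)/2$.*

**Proof.** (i) Proposition 8(ii), applied to a quasi-kernel, gives $G(\alpha)\ge(1-2\alpha)^2/2$. Proposition 2 gives $G(1/2)=0$.

(ii) Apply Proposition 8(i) to a quasi-kernel, with $\alpha=1/4$ and $\tau=1/2$.

(iii) The lower bound is Proposition 8(i) with $\tau=1-\alpha$. For the upper bound, the instances of Proposition 3 have kernels by Remark 2. □

### 4.2 Optimal kernel credibility with polylogarithmic size

If the size may grow slowly with $n$, the upper bound on $G(\alpha)$ given by Propositions 2 and 3 can be reached for every $\alpha$, with no loss $\varepsilon$. The proof combines Remark 1, which underlies known logarithmic bounds on domination (see [12]), with weight doubling in the manner of Clarkson [10].

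**Proposition 10.** *Let $R$ be any reflexive valued relation on $n$ alternatives that satisfies (1) and (2). Let $0<\alpha\le1/2$ and $k=\lfloor\log_2n\rfloor$. One can find in polynomial time a stable set $A$ with*

$$|A|\le k^2+k+1\quad\text{and}\quad score(A)\ge\min\Bigl(\frac{1-\alpha}2,\ 1-2\alpha\Bigr).$$

*In particular, $\alpha=1/3$ gives $r_{23}(A)\ge1/3$.*

**Proof.** Put $\beta=\max(\alpha,(1-\alpha)/2)$. The claimed score equals $1-\alpha-\beta$, and it is at most $\beta$. Let $D$ be the digraph with an arc $(a,b)$ whenever $a\ne b$ and $R(a,b)>1-\beta$.

Start with $Y=X$, all weights equal to $1$, and an empty list. Repeat the following steps until $Y$ is empty or the list has $k^2+k+1$ elements.

1. Pick $v\in Y$ as in Remark 1, applied to the restriction of $D$ to $Y$, and insert $v$ at the front of the list.
2. Delete $v$ and its out-neighbours from $Y$.
3. Double the weights of the in-neighbours of $v$ that remain in $Y$.

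The total weight of $Y$ never increases, so no weight exceeds $n$. Hence an alternative still in $Y$ has arcs to at most $k$ listed elements. In particular, each listed element has arcs to at most $k$ elements on its right.

No listed element has an arc to an element on its left. Since $\beta\ge\alpha$, every arrow between distinct alternatives is an arc of $D$. The list is therefore ordered, and its scan $A$ is stable by Proposition 1(i).

Suppose that $x$ was deleted. Then $R(v,x)>1-\beta$ for some listed $v$, and $v\in N(A)$. By (2), $R(A,x)>1-\alpha-\beta$.

Suppose instead that $x$ remains in $Y$. Then the list has $k(k+1)+1$ elements. Each kept element causes at most $k$ rejections in the scan, so $|A|>k$. Some $a\in A$ therefore receives no arc from $x$, which means $R(x,a)\le1-\beta$. By (1), $R(a,x)\ge\beta$. □

The credibility $1/3$ cannot be improved at any size. In the Condorcet cycle with three alternatives and three equally weighted criteria, singletons have score $1/3$ and larger sets have stability $1/3$.

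**Remark 3.** An optimal fuzzy kernel can consist entirely of Pareto-dominated alternatives [1, Proposition 5]. The guarantees of Propositions 6, 7, 9(ii) and 10 can be met, for concordance relations, without selecting any. It suffices to apply them to the set of non-dominated alternatives. Every other alternative $x$ is dominated by some $x'$ in this set, and then $R(a,x)\ge R(a,x')$ for all $a$.

## 5 Conclusion

For concordance relations, absorption and interior stability can be obtained together by sets whose size depends neither on the number of alternatives nor on the number of criteria. Up to stability $1/5$, each unit of stability costs exactly half a unit of guaranteed score. The same rate holds up to $1/3$ on instances whose cut has a kernel.

We have not determined $G(\alpha)$ for $1/5<\alpha<1/2$. In that range our results give

$$\max\Bigl(1-3\alpha,\ \frac{(1-2\alpha)^2}2\Bigr)\le G(\alpha)\le\min\Bigl(\frac{1-\alpha}2,\ 1-2\alpha\Bigr).$$

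In view of Proposition 10, we conjecture that the upper bound is the true value. This would raise the constant $1/4$ of Proposition 9(ii) to $1/3$. It also remains to find the correct dependence of the size on $\varepsilon$, and in particular to decide whether it is polynomial for $1/7<\alpha\le1/5$.
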